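# A Tensor SVD from Fibers and a Subtensor, with Error Independent of the Number of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic algorithm is presented that approximates a $d$-mode tensor by a Tucker decomposition built from the tensor's own entries. As in the decomposition of Drineas and Mahoney, the factors are combinations of fibers. Here the core is also a subtensor, and its side length does not depend on $d$. Given any approximation of multilinear rank $(k,\ldots,k)$, the algorithm matches its squared error to within $1+\epsilon$, using a subtensor of side $O(k/\epsilon)$ and $O(dk/\epsilon)$ fibers per mode. Both orders of magnitude are optimal. A second variant uses only fibers that pass through the subtensor, and its error ratio is independent of $d$ as soon as the side is $2k$. The constant 2 is a sharp threshold. For side $\alpha k$, with $1<\alpha<2$ and $k$ large, there are tensors on which every subtensor and all factor matrices lose a factor exponential in $d$. The base of this exponential, for the squared error, tends to $1/(\alpha-1)$.

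## 1 Introduction

We begin with notation in Section 1.1 and with the underlying matrix problem in Section 1.2. Our results are stated in Section 1.3, and Section 1.4 describes the rest of the paper.

### 1.1 Review of Tensor Notation

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ with $d\ge2$. An unmarked norm is the Frobenius norm.

- The columns of the *unfolding* $A_{[i]}$ are the mode-$i$ *fibers* of $\mathcal A$. Their span is the $i$-th *mode space*. The dimensions of the mode spaces form the *multilinear rank*.
- The tensor $\mathcal A\times_iF$ has mode-$i$ unfolding $FA_{[i]}$. We abbreviate $\mathcal A\times_1F_1\cdots\times_dF_d$ to $\mathcal A\times F$, and write $\mathcal A\times_{-i}F$ when mode $i$ is skipped.
- Index sets $I_1,\ldots,I_d$ define the *subtensor* $\mathcal R=\mathcal A(I_1,\ldots,I_d)$, whose *sides* are the numbers $|I_i|$.
- For target ranks $k_i\ge1$, let $\mathrm{OPT}$ be the distance from $\mathcal A$ to the tensors of multilinear rank at most $(k_1,\ldots,k_d)$. Let $\tau_i$ be the squared distance from $A_{[i]}$ to the matrices of rank at most $k_i$.

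We have $\max_i\tau_i\le\mathrm{OPT}^2\le\sum_i\tau_i$. The truncated higher-order SVD has squared error at most $\sum_i\tau_i$ [8].

### 1.2 Selection Algorithms for Matrix Problems

Drineas and Mahoney [10, Theorem 1] sample columns of each $A_{[i]}$ in $t$ rounds, taking at least $4k_i/\epsilon^2$ per round. If $C_i$ holds the sampled columns, their bound is

$$\|\mathcal A-\mathcal A\times CC^+\|\le\frac1{1-\epsilon}\sum_i\sqrt{\tau_i}+d\epsilon^t\|\mathcal A\|. \tag{1}$$

For one round the factor $1/(1-\epsilon)$ is absent. Both terms grow with $d$, and the core is a dense array computed from all of $\mathcal A$.

Our building block is a related matrix problem: recover a vector in an $r$-dimensional subspace from $s$ of its coordinates. In Section 2 this is done so that the energy of a given perturbation orthogonal to the subspace is multiplied by at most $r/(s-r+1)$. In a tensor, a component that lies outside the subspaces in $q$ modes picks up this multiplier $q$ times. The dependence on $d$ is therefore decided by whether the multiplier exceeds one.

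### 1.3 Summary of the Main Result

The SubtensorSVD algorithm returns an approximation

$$\tilde{\mathcal A}=\mathcal R\times_1C_1M_1\times_2\cdots\times_dC_dM_d, \tag{2}$$

where $\mathcal R$ is a subtensor of $\mathcal A$ and $C_i$ consists of mode-$i$ fibers of $\mathcal A$. In the *free* variant, $C_i$ has at most $c_i$ fibers, located anywhere. In the *cross* variant, $C_i$ consists of the mode-$i$ fibers that meet $\mathcal R$, and

$$M_i=\Big(\bigotimes_{j\ne i}W_j\Big)R_{[i]}^TG_i,\qquad W_i,G_i\in\mathbb R^{|I_i|\times|I_i|}. \tag{3}$$

The cross variant is thus specified by entries of $\mathcal A$ and $2d$ small matrices.

```
SubtensorSVD Algorithm
Data   : tensor A, low-rank reference tensor B, sizes s_i (and c_i).
Result : subtensor R and matrices C_i, M_i as in (2).
Free variant (Section 3.1):
    for i = 1,...,d: choose C_i by Lemma 1 and move B into its span;
    choose I_1,...,I_d by Lemma 2 and reconstruct the core from R.
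Cross variant (Section 3.2):
    choose subspaces containing the mode spaces of B;
    choose I_1,...,I_d by Lemma 2 and reconstruct the core from R;
    truncate, and project onto combinations of the fibers meeting R.
```

Algorithm 1: The SubtensorSVD Algorithm.

Running times count exact arithmetic operations and matrix SVDs. They are polynomial in $d$, $1/\epsilon$, and the number of entries of $\mathcal A$.

**Theorem 1** *Let $\mathcal B$ have multilinear rank at most $(k_1,\ldots,k_d)$, and let $0<\epsilon\le1$. Given $\mathcal A$, $\mathcal B$, and integers $s_i\ge k_i$, SubtensorSVD deterministically computes, in polynomial time, a tensor (2) with $|I_i|\le s_i$ and multilinear rank at most $(k_1,\ldots,k_d)$. It satisfies the following bounds.*

- *Free variant. If $c_i\ge3k_i$ for all $i$, then*

$$\|\mathcal A-\tilde{\mathcal A}\|^2\le(1+\eta_*)\Big(\|\mathcal A-\mathcal B\|^2+\sum_i\frac{2k_i\tau_i}{c_i-3k_i+2}\Big),\qquad \eta_*=\max_{\emptyset\ne T\subseteq\{1,\ldots,d\}}\ \prod_{i\in T}\frac{k_i}{s_i-k_i+1}. \tag{4}$$

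  *When all $s_i\ge2k_i-1$, we have $\eta_*=\max_ik_i/(s_i-k_i+1)\le1$. In particular, $s_i\ge k_i+3k_i/\epsilon$ and $c_i\ge3k_i+6dk_i/\epsilon$ give*

$$\|\mathcal A-\tilde{\mathcal A}\|^2\le(1+\epsilon)\|\mathcal A-\mathcal B\|^2. \tag{5}$$

- *Cross variant. If all $s_i\ge2k_i$, then*

$$\|\mathcal A-\tilde{\mathcal A}\|\le\Big(2+5\max_i\sqrt{\frac{k_i}{s_i-2k_i+1}}\Big)\|\mathcal A-\mathcal B\|. \tag{6}$$

  *If all $s_i\ge44k_i/\epsilon^4$, the factor in (6) may be replaced by $1+3\epsilon$.*

Taking $\mathcal B$ optimal shows that these decompositions exist with $\mathrm{OPT}$ in place of $\|\mathcal A-\mathcal B\|$. The reference tensor can be dispensed with if the output is allowed a larger rank.

**Corollary 1** *From $\mathcal A$, the $k_i$, and $\epsilon$ alone, one can deterministically compute in polynomial time a tensor (2) with squared error at most $(1+\epsilon)\mathrm{OPT}^2$. The free variant needs $s_i=O(k_i\epsilon^{-1}\log(2/\epsilon))$ and $c_i=O(dk_i\epsilon^{-1}\log(2/\epsilon))$. The cross variant needs $s_i=O(k_i/\epsilon^5)$. All implied constants are absolute.*

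The next theorem gives the corresponding lower bounds. Its first two parts allow arbitrary factor matrices.

**Theorem 2** *Let all $k_i=k$. In each of the following cases there is a $d$-mode tensor $\mathcal A$ with $\mathrm{OPT}>0$ and the stated property.*

*(a) Let $1<\alpha<2$ and $1<\omega<1/(\alpha-1)$. Let $k\ge k_0(\alpha,\omega)$ and $d\ge7$. For every subtensor $\mathcal R$ with sides at most $\alpha k$, and all matrices $F_i$,*
$$\|\mathcal A-\mathcal R\times F\|\ge\big(\tfrac13\omega^{(d-6)/2}-1\big)\mathrm{OPT}.$$

*(b) Let $\alpha>1$, $k\ge k_0(\alpha)$, and $d\ge7$. For every subtensor $\mathcal R$ with sides at most $\alpha k$, and all matrices $F_i$,*
$$\|\mathcal A-\mathcal R\times F\|^2\ge\Big(1+\frac1{5(\alpha-1)}\Big)\mathrm{OPT}^2.$$

*(c) Let $d\ge2$, $k\ge1$, $c_i\ge1$, and $\xi>0$. Whenever each $C_i$ consists of at most $c_i$ mode-$i$ fibers,*
$$\|\mathcal A-\mathcal A\times CC^+\|^2\ge\Big(1+\sum_i\frac k{c_i}-\xi\Big)\mathrm{OPT}^2.$$

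**Remark:** The error bounds of [10] follow from the free variant. Its proof shows that the projection $\mathcal A\times CC^+$ satisfies (4) without the factor $1+\eta_*$. Take $\mathcal B$ to be the truncated higher-order SVD and $c_i\ge4k_i/\epsilon^2$. The squared error is then at most $(1+2\epsilon^2)\sum_i\tau_i$, which implies both forms of (1).

**Remark:** Bound (6) and Theorem 2(a) place the threshold for independence of $d$ at oversampling by a factor of 2. Below it, (4) and Theorem 2(a) give the same exponential base as $k\to\infty$. Parts (b) and (c) show that neither size in (5) can be reduced in general by more than a constant factor.**Remark:** Unlike the algorithm of [10], ours is not designed to make few passes over the data. We also do not claim that the power of $\epsilon$ in the cross variant is optimal.

### 1.4 Outline of the Paper

Section 2 contains two selection lemmas. Section 3 proves Theorem 1 and Corollary 1. Section 4 proves Theorem 2 and discusses earlier decompositions, and Section 5 concludes.

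## 2 Reconstructing Subspaces from Subsets of Coordinates

### 2.1 Choosing the Coordinates in a Single Mode

The following lemma adapts the volume sampling calculation of Guruswami and Sinop [13]. The deletion procedure is in the style of Avron and Boutsidis [1].

**Lemma 1** *Let $U\in\mathbb R^{n\times r}$ have orthonormal columns, let $P=UU^T$, and let $s\ge r$. For any matrix $Z$ with $n$ rows, one can compute in polynomial time $X\in\mathbb R^{r\times n}$, with at most $s$ nonzero columns, such that*
$$XU=I,\qquad \|XZ\|^2\le\|PZ\|^2+\frac r{s-r+1}\|(I-P)Z\|^2.$$

*Proof:* If $r=0$ or $s\ge n$, take $X=U^T$. Otherwise put $K=ZZ^T+\gamma I$ with $\gamma>0$. Write $e_q$ for the sum of the principal $q\times q$ minors of a matrix.

For a set $S$ of $s$ indices, let $K_S$ be the principal submatrix, let $U_S$ consist of the corresponding rows, and let $J_S=U_S^TK_S^{-1}U_S$. Then
$$\det(K_S+\lambda U_SU_S^T)=\det K_S\cdot\det(I+\lambda J_S)=a_S\lambda^r+b_S\lambda^{r-1}+\cdots,$$
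with $a_S,b_S\ge0$. When $a_S>0$, pad $J_S^{-1}U_S^TK_S^{-1}$ with zero columns to obtain $X$. It satisfies $XU=I$ and $\operatorname{tr}XKX^T=\operatorname{tr}J_S^{-1}=b_S/a_S$.

The sum of these determinants over $S$ is $e_s(K+\lambda P)$, which is orthogonally invariant. Evaluate it in an orthonormal basis that begins with $U$, and let $K'$ be the lower right block of $K$ in that basis. Comparing coefficients gives
$$\sum_Sa_S=e_{s-r}(K')>0,\qquad \sum_Sb_S\le\operatorname{tr}(U^TKU)\,e_{s-r}(K')+r\,e_{s-r+1}(K').$$
Here we used $\det K_{\{a\}\cup T}\le K_{aa}\det K_T$. Since $(q+1)e_{q+1}\le e_1e_q$ for positive semidefinite matrices,
$$\frac{\sum_Sb_S}{\sum_Sa_S}\le\operatorname{tr}(PK)+\frac r{s-r+1}\operatorname{tr}((I-P)K). \tag{7}$$

To find a good $S$, let $a(J)$ and $b(J)$ be the sums restricted to $S\subseteq J$. They are coefficients of $e_s((K+\lambda P)_J)$, so they can be computed from characteristic polynomials by interpolation. We have $\sum_{x\in J}a(J\setminus x)=(|J|-s)a(J)$, and likewise for $b$. Hence, while $|J|>s$, some deletion keeps $a(J)$ positive without increasing $b(J)/a(J)$. Starting from all $n$ indices, we reach an $S$ whose ratio obeys (7).

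The quantities $a(J)$ and $b(J)$ are polynomials in $\gamma$ of degree at most $s$. Each comparison can therefore be decided, for all sufficiently small $\gamma$ at once, from their coefficients. On the resulting $S$, minimize $\|XZ\|$ subject to $XU=I$. Letting $\gamma\to0$ in (7) proves the bound. ◇

### 2.2 Choosing the Coordinates in All Modes

Let $U_i\in\mathbb R^{n_i\times r_i}$ have orthonormal columns, let $s_i\ge r_i$, and put
$$P_i=U_iU_i^T,\qquad \eta_i=\frac{r_i}{s_i-r_i+1},\qquad D_i=P_i+\sqrt{\eta_i}\,(I-P_i).$$
We write $\times_J$ for a product taken only over the modes in $J$.

**Lemma 2** *Given finitely many tensors $\mathcal Z_\ell$ and sets of modes $J_\ell$, one can compute in polynomial time matrices $O_i=U_iX_i$, each with at most $s_i$ nonzero columns, such that $O_iP_i=P_i$ and*
$$\sum_\ell\|\mathcal Z_\ell\times_{J_\ell}O\|^2\le\sum_\ell\|\mathcal Z_\ell\times_{J_\ell}D\|^2.$$

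*Proof:* Start from the right side and replace $D_1,\ldots,D_d$ one at a time. At step $i$, the terms involving $D_i$ sum to $\|D_iZ\|^2$, where $Z$ is a concatenation of mode-$i$ unfoldings. Lemma 1 supplies $X_i$ with $\|U_iX_iZ\|\le\|D_iZ\|$, so the sum does not increase. ◇

The set $I_i$ will always index the nonzero columns of $O_i$. To evaluate the right side we use an orthogonal decomposition of Efron–Stein type [11]. For a set $T$ of modes, obtain $\mathcal A_T$ from $\mathcal A$ by applying $I-P_i$ for $i\in T$ and $P_i$ for $i\notin T$. These tensors are mutually orthogonal and sum to $\mathcal A$, and
$$\mathcal A_T\times_JD=\Big(\prod_{i\in T\cap J}\sqrt{\eta_i}\Big)\mathcal A_T. \tag{8}$$

## 3 Analysis of the Main Tensor Approximation

Throughout Sections 3.1 and 3.2, let $f=\|\mathcal A-\mathcal B\|^2$.

### 3.1 Proof of Theorem 1 for the Free Variant

*Choosing the fibers.* We replace one factor of $\mathcal B$ at a time, following the iterative argument of Song, Woodruff, and Zhong [16]. Put $\mathcal B_0=\mathcal B$. At step $i$, write $A=A_{[i]}$.

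First let $V_*$ hold the top $k_i$ right singular vectors of $A$, or all of them if there are fewer. Apply Lemma 1 to $V_*$ and $Z=(I-V_*V_*^T)A^T$, with $s=2k_i-1$. Then
$$\|A-AX^TV_*^T\|^2=\|Z\|^2+\|XZ\|^2\le2\tau_i.$$
So the residual $A'$ of $A$, after projecting out the selected columns, has $\|A'\|^2\le2\tau_i$.

Next let $V$ be an orthonormal basis for the row space of $(B_{i-1})_{[i]}$. Apply Lemma 1 to $V$ and $Z=(I-VV^T)A'^T$, with $s=c_i-2k_i+1$. The new $X$ satisfies
$$\|A'X^T-A'V\|^2=\|XZ\|^2\le\delta_i:=\frac{2k_i\tau_i}{c_i-3k_i+2}.$$
Let $C_i$ contain both sets of columns of $A$, and let $\Pi=C_iC_i^+$. The columns of $A-A'$ and of $A'X^T$ lie in the range of $\Pi$. Hence $\|(I-\Pi)AV\|^2\le\delta_i$.

Define $(B_i)_{[i]}=\Pi AVV^T$. Then
$$\|\mathcal A-\mathcal B_i\|^2=\|A(I-VV^T)\|^2+\|(I-\Pi)AV\|^2\le\|\mathcal A-\mathcal B_{i-1}\|^2+\delta_i.$$
The tensor $\mathcal B_i$ is a mode-$i$ product of $\mathcal B_{i-1}$ with a matrix. Thus no rank increases, and no other mode space grows. At the end, $\|\mathcal A-\mathcal B_d\|^2\le f+\sum_i\delta_i$, and the $i$-th mode space of $\mathcal B_d$ lies in the span of $C_i$. The projection $\mathcal A\times CC^+$ obeys the same bound.

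*Choosing the subtensor.* Let $U_i$ span the $i$-th mode space of $\mathcal B_d$, so that $\|\mathcal A-\mathcal A_\emptyset\|\le\|\mathcal A-\mathcal B_d\|$. Apply Lemma 2 to $\mathcal A-\mathcal A_\emptyset$ in all modes, and set $\tilde{\mathcal A}=\mathcal A\times O$. This has the form (2) and the required rank. By orthogonality and (8),
$$\|\mathcal A-\tilde{\mathcal A}\|^2=\|\mathcal A-\mathcal A_\emptyset\|^2+\|(\mathcal A-\mathcal A_\emptyset)\times O\|^2\le\sum_{T\ne\emptyset}\Big(1+\prod_{i\in T}\eta_i\Big)\|\mathcal A_T\|^2.$$
This proves (4). Bound (5) follows from $\tau_i\le f$ and $(1+\epsilon/3)^2\le1+\epsilon$. ◇

### 3.2 Proof of Theorem 1 for the Cross Variant

The index sets now determine the fibers as well as the core. The error in the reconstructed core is present in every mode, and charging for it in each mode would cost a factor $d$. We avoid this by comparing the fibers with the *reconstructed* core, so that the shared error cancels.

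*Step 1: the subspaces.* Let the span of $U_i$ contain the $i$-th mode space of $\mathcal B$, with $s_i\ge2r_i$. The two choices we need are made in Step 5. In both,
$$\|\mathcal A-\mathcal A_\emptyset\|^2+\|\mathcal A_\emptyset-\mathcal B\|^2=f. \tag{9}$$
Put $\eta=\max_i\eta_i<1$ and
$$\theta=\frac\eta{1-\eta}=\max_i\frac{r_i}{s_i-2r_i+1}.$$
Let $\Lambda_i$ be the sum of the $k_i$ largest squared singular values of $(A_{\{i\}})_{[i]}$, and let $\Lambda=\sum_i\Lambda_i$. By (9), $\Lambda\le f$.

*Step 2: the index sets.* Let $\mathcal H_i=\sum_{T\ni i}\mathcal A_T$. Use Lemma 2 to control the sum of
$$\Phi_0=\|(\mathcal A-\mathcal A_\emptyset)\times O\|^2,\qquad \Phi_1=\sum_i\Big(\|\mathcal H_i\times O\|^2+\|(\mathcal H_i-\mathcal A_{\{i\}})\times_{-i}O\|^2\Big).$$
By (8), a component $\mathcal A_T$ with $|T|=q\ge1$ enters the resulting bound with weight at most
$$(q+1)\eta^q+\mathbf 1_{q\ge2}\,q\eta^{q-1}.$$
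For every $p\ge1$ we have $(p+1)\eta^p\le2(\eta+\cdots+\eta^p)\le2\theta$. Therefore, whatever $d$ is,
$$\Phi_0+\Phi_1\le4\theta f. \tag{10}$$

Put $\hat{\mathcal B}=\mathcal A\times O$ and $\mathcal Y_i=\mathcal A\times_{-i}O$. Then $\|\hat{\mathcal B}-\mathcal A_\emptyset\|^2=\Phi_0$. Since $(I-O_i)P_i=0$,
$$\mathcal Y_i-\hat{\mathcal B}=\mathcal A_{\{i\}}+\mathcal N_i,\qquad \mathcal N_i=(\mathcal H_i-\mathcal A_{\{i\}})\times_{-i}O-\mathcal H_i\times O. \tag{11}$$
The two terms of $\mathcal N_i$ have orthogonal $i$-th mode spaces. Hence $\sum_i\|\mathcal N_i\|^2=\Phi_1$.

*Step 3: the approximation.* Suppose $Q_i$ are orthogonal projectors of rank at most $k_i$, and that $\mathcal B'=\hat{\mathcal B}\times Q$ satisfies
$$\|\hat{\mathcal B}-\mathcal B'\|\le\|\hat{\mathcal B}-\mathcal B\|. \tag{12}$$
Suppose also that the range of $Q_i$ lies in that of $U_i$. From (12), $\|\mathcal A_\emptyset-\mathcal B'\|\le\|\mathcal A_\emptyset-\mathcal B\|+2\sqrt{\Phi_0}$. With (9), this gives $\|\mathcal A-\mathcal B'\|\le\sqrt f+2\sqrt{\Phi_0}$.

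Let $V_i$ be the orthogonal projector onto the row space of $B'_{[i]}$, and put $\zeta_i=\|\hat B_{[i]}V_i-B'_{[i]}\|^2$. Let $\Pi_i$ be the orthogonal projector onto the range of $(Y_i)_{[i]}V_i$. The output is
$$\tilde{\mathcal A}=\mathcal B'\times\Pi.$$
Since $V_i$ has rank at most $k_i$, (11) gives
$$\|(I-\Pi_i)B'_{[i]}\|\le\|B'_{[i]}-(Y_i)_{[i]}V_i\|\le\sqrt{\zeta_i}+\sqrt{\Lambda_i}+\|\mathcal N_i\|.$$
Orthogonal projectors acting in different modes commute, so $\|\mathcal B'-\tilde{\mathcal A}\|^2\le\sum_i\|(I-\Pi_i)B'_{[i]}\|^2$. Also $2\sqrt{\Phi_0}+\sqrt{\Phi_1}\le\sqrt{5(\Phi_0+\Phi_1)}$. The triangle inequality and (10) now yield
$$\|\mathcal A-\tilde{\mathcal A}\|\le\sqrt f+\sqrt\Lambda+\Big(\sum_i\zeta_i\Big)^{1/2}+\sqrt{20\theta f}. \tag{13}$$

*Step 4: the format.* Let $\bar O_i$ consist of the columns of $O_i$ in $I_i$, and put $W_i=\bar O_i^TQ_i\bar O_i$. Then
$$(Y_i)_{[i]}(B'_{[i]})^T=C_i\Big(\bigotimes_{j\ne i}W_j\Big)R_{[i]}^T(Q_i\bar O_i)^T.$$
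The left side has the same range as $\Pi_i$. Hence $\Pi_iQ_i\bar O_i=C_iM_i$ for some $M_i$ of the form (3). This is (2).

*Step 5: the parameters.* For (6), let $U_i$ span the $i$-th mode space of $\mathcal B$, and take $Q_i=P_i$. Then $\mathcal B'=\hat{\mathcal B}$ and all $\zeta_i$ vanish, so (13) gives (6).

For the factor $1+3\epsilon$, start from the same $U_i$. While $\Lambda>\epsilon^2f$, append to each $U_i$ the top $k_i$ left singular vectors of $(A_{\{i\}})_{[i]}$, omitting those with singular value zero. The newly captured components are mutually orthogonal, so $\|\mathcal A-\mathcal A_\emptyset\|^2$ falls by at least $\Lambda$. There are at most $\epsilon^{-2}$ such steps. Thus $r_i\le2k_i/\epsilon^2$, which gives $s_i\ge22r_i/\epsilon^2$ and $20\theta\le\epsilon^2$.

Now carry out Step 2, and initialize $Q_i$ to the projector onto the $i$-th mode space of $\mathcal B$. Then (12) holds. While some $\zeta_i>\epsilon^2f/d$, replace $Q_i$ by the projector onto the range of $\hat B_{[i]}V_i$ and recompute $\mathcal B'$.

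The tensor with unfolding $\hat B_{[i]}V_i$ lies in the new product space, and its squared distance from $\hat{\mathcal B}$ is $\|\hat{\mathcal B}-\mathcal B'\|^2-\zeta_i$. Each replacement therefore lowers $\|\hat{\mathcal B}-\mathcal B'\|^2$ by at least $\zeta_i$. This quantity starts at no more than $(\sqrt f+\sqrt{\Phi_0})^2\le4f$, so there are at most $4d/\epsilon^2$ replacements. At termination, each of the last three terms of (13) is at most $\epsilon\sqrt f$. ◇

### 3.3 Proof of Corollary 1

We construct a reference tensor by the singular value shrinkage used in Frequent Directions [12]. For a tensor $\mathcal T$, let $g(\mathcal T)$ be the maximum of $\|\mathcal T\times P\|^2$ over orthogonal projectors $P_i$ of rank at most $k_i$. Put $t(\mathcal T)=\|\mathcal T\|^2-g(\mathcal T)\ge0$ and $f=t(\mathcal A)=\mathrm{OPT}^2$.

A *$\rho$-sweep*, for an integer $\rho\ge2$, visits the modes in turn. In mode $i$, let $\gamma$ be the $(\rho k_i+1)$-st squared singular value of the current unfolding, or zero if there is none. Replace each squared singular value $\sigma^2$ by $\max(\sigma^2-\gamma,0)$. This is a mode-$i$ product with a contraction of rank at most $\rho k_i$.

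The step lowers the squared norm by at least $\rho k_i\gamma$. It lowers $g$ by at most $k_i\gamma$. Indeed, with the other projectors fixed, the best value is the sum of the top $k_i$ eigenvalues of a compression of $T_{[i]}^TT_{[i]}$, and that matrix falls by at most $\gamma I$. So if a sweep lowers $g$ by $\ell$, it lowers $t$ by at least $(\rho-1)\ell$. Hence
$$\ell\le t(\mathcal T)/(\rho-1). \tag{14}$$

Let $m\ge1$ be least with $8m2^{-m}\le\epsilon$. Starting from $\mathcal A$, apply successive sweeps with $\rho=2^m,2^{m-1},\ldots,2$, obtaining $\mathcal T_m,\ldots,\mathcal T_1$. Each $\mathcal T_a$ equals $\mathcal A\times F$ for contractions $F_i$ of rank at most $2^ak_i$. Project $\mathcal A$ onto their row spaces to obtain $\mathcal B_a$. With $L_a=g(\mathcal A)-g(\mathcal T_a)$,
$$\|\mathcal A-\mathcal B_a\|^2\le\|\mathcal A\|^2-\|\mathcal T_a\|^2=f+L_a-t(\mathcal T_a).$$

Let $a$ be the largest index with $t(\mathcal T_a)\ge2^{a+1-m}f$, or let $a=1$ if there is none. By (14), the first sweep lowers $g$ by at most $2\cdot2^{-m}f$. Each later sweep up to $\mathcal T_a$ lowers it by at most $8\cdot2^{-m}f$. Thus $L_a\le(8m-6)2^{-m}f\le f$, and
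$$(1+2^{a-m})\|\mathcal A-\mathcal B_a\|^2\le f+L_a-t(\mathcal T_a)+2^{a+1-m}f\le f+L_a+4\cdot2^{-m}f\le(1+\epsilon)f.$$

The algorithm chooses the $a$ that minimizes the left side. It then applies (5) with ranks $2^ak_i$ and accuracy $2^{a-m}$. This requires $s_i=O(2^mk_i)$ and $c_i=O(2^mdk_i)$, and $2^m=O(\epsilon^{-1}\log(2/\epsilon))$.

For the cross variant, one sweep with $\rho=1+\lceil1/\epsilon\rceil$ gives a reference tensor with squared error at most $(1+\epsilon)f$. Apply Theorem 1 with ranks $\rho k_i$, and rescale $\epsilon$ by a constant. ◇

## 4 Limits of the Approximation and Connections with Earlier Work

### 4.1 A Three-Mode Tensor that Amplifies Noise

We use four standard results.

- A $\lambda$-Lipschitz function of independent standard Gaussians has variance at most $\lambda^2$. It deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2\lambda^2}$. The singular values of a $p\times q$ Gaussian matrix, $p\ge q$, lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$. See [17].
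- The empirical law of the singular values of a $\lfloor\alpha k\rfloor\times k$ Gaussian matrix, divided by $\sqrt k$, converges almost surely as $k\to\infty$ (Marchenko–Pastur [2]). The limit is supported on $[\sqrt\alpha-1,\sqrt\alpha+1]$, and the integral of $x^{-2}$ against it is $1/(\alpha-1)$.
- Let a three-mode complex tensor be a sum of $p$ rank-one terms, with any $k$ of the vectors in each mode independent. If $3k\ge2p+2$, its decomposition into $p$ rank-one terms is unique (Kruskal's theorem [14]).
- An orbit of a complex algebraic group is a smooth, locally closed variety [3, §1.8]. The orbit map is a submersion onto it, and hence is open in the Euclidean topology.

**Lemma 3** *Fix $\alpha>1$, $0<\omega<1/(\alpha-1)$, and $h\in\{1,3\}$. Let the integer $\nu$ be sufficiently large, then let $k$ be sufficiently large, and put $n=\nu k$. There are three-mode tensors $\mathcal S$ and $\mathcal E$ of norm one, with the first $h$ modes of size $n$ and the others of size $k$, that have the following properties.*

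*(i) $\mathcal S$ has multilinear rank $(k,k,k)$. Let $U_j$ be orthonormal bases of its mode spaces. For any sequence of square matrices $N_j$ with at most $\alpha k$ nonzero columns,*
$$\mathcal S\times N\to\mathcal S\quad\text{implies}\quad\liminf\|\mathcal E\times(U^TN)\|^2\ge\omega^h.$$

*(ii) $E_{[1]}$ has rank $n$. If $h=1$, its squared singular values lie in $[(1-1/\nu)/n,\ 2/n]$.*

*Proof:* *The subspaces.* Let $\Gamma$ be an $n\times k$ Gaussian matrix. Use $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ in the long modes and $U=I$ in the others. Put $\psi(x)=\min\{x^{-2},(\sqrt\alpha-1)^{-2}\}$.

For a set $S$ of $\lfloor\alpha k\rfloor$ rows, consider $k^{-1}\sum_a\psi(\sigma_a(\Gamma_S)/\sqrt k)$. Its mean tends to $1/(\alpha-1)$, and it is $O(1/k)$-Lipschitz in $\Gamma_S$. A fixed deviation has probability $e^{-\Omega(k^2)}$, while there are at most $2^{\nu k}$ sets. So with high probability the convergence is uniform in $S$. With high probability we also have $\sigma_{\min}(\Gamma)^2\ge(1-2/\sqrt\nu)^2n$.

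Let $X$ be supported on $S$ with $XU=I$. Then $XX^T\succeq(U_S^TU_S)^{-1}$, so the singular values of $X$ dominate the numbers $\sigma_{\min}(\Gamma)/\sigma_a(\Gamma_S)$. Put $\beta=\nu(\sqrt\alpha-1)^{-2}$, and fix $\omega'$ with $\omega<\omega'<1/(\alpha-1)$. For large $\nu$ and $k$ we have $\beta\ge1$, and we can fix $\Gamma$ so that every such $X$ satisfies
$$\sum_a\min\{\sigma_a(X)^2,\beta\}\ge\omega'n. \tag{15}$$

*The noise.* Let $\mathcal Z$ be a Gaussian tensor of the stated size. With high probability, simultaneously for all matrices $X_j$ with $k$ rows and spectral norm at most $\sqrt\beta$,
$$\|\mathcal Z\times X\|\ge\prod_j\|X_j\|-O(k\sqrt{\log k}). \tag{16}$$
To see this, note that for fixed $X_j$ the left side is $\beta^{3/2}$-Lipschitz and has second moment $\prod_j\|X_j\|^2$. Take a union bound over a $(1/k)$-net in spectral norm, which has $e^{O(k^2\log k)}$ points. Passing from the net to all matrices costs $O(\sqrt k)$, since $\|\mathcal Z\|=O(k^{3/2})$.

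Truncating the singular values of $X_j$ at $\sqrt\beta$ is left multiplication by a contraction, so it cannot increase $\|\mathcal Z\times X\|$. Also $\|\mathcal Z\|^2=(1+o(1))n^hk^{3-h}$. Put $\mathcal E=\mathcal Z/\|\mathcal Z\|$. For large $k$, (15) and (16) give
$$\|\mathcal E\times X\|^2\ge\omega^h \tag{17}$$
for all left inverses $X_j$ of $U_j$ with at most $\alpha k$ nonzero columns. Property (ii) also holds with high probability, since $Z_{[1]}$ is Gaussian with $\nu k$ rows and at least $k^2$ columns.

*The signal.* Let $v_0,\ldots,v_k\in\mathbb R^k$ be the vertices of a centered regular simplex. Let $\mathcal G$ be $\sum_av_a^{\otimes3}$, normalized, and put $\mathcal S=\mathcal G\times U$. The matrices $v_av_a^T$ are independent, so $\mathcal G$ has multilinear rank $(k,k,k)$.

Suppose that complex invertible matrices $g_j$ fix $\mathcal G$. For $k\ge4$, Kruskal's theorem gives $g_jv_a=\mu_{ja}v_{\pi(a)}$ for a permutation $\pi$. The only linear relation among the $v_a$ is $\sum_av_a=0$, so $\mu_{ja}=\mu_j$ does not depend on $a$. Thus $g_j$ is $\mu_j$ times a real orthogonal matrix, and $|\mu_1\mu_2\mu_3|=1$.

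Now suppose $\mathcal S\times N\to\mathcal S$, and put $g_j=U_j^TN_jU_j$. Then $\mathcal G\times g\to\mathcal G$, so the $g_j$ are eventually invertible. Since the orbit map is open, $g$ is the product of a triple tending to the identity and a triple fixing $\mathcal G$. Hence $\prod_j\sigma_{\min}(g_j)\to1$. Applying (17) to $X_j=g_j^{-1}U_j^TN_j$ proves (i). ◇

### 4.2 Proof of Theorem 2

*The construction for (a) and (b).* Arbitrary factor matrices might amplify the noise so that it imitates the signal. Four additional modes will rule this out. Divide the modes into groups, and for a large scalar $L$ let
$$\mathcal A=L\bigotimes_pb_p+\bigotimes_pe_p.$$
Groups 1 and 2 each have two modes of size two, with $b_p=I_2/\sqrt2$ and $e_p=\operatorname{diag}(1,0)$. In each later group, $(b_p,e_p)=(\mathcal S,\mathcal E)$ from Lemma 3.

For (a), use $m=\lfloor(d-4)/3\rfloor$ later groups with $h=3$. For (b), use one with $h=1$. Any remaining modes have size one. We have $\mathrm{OPT}\le1$. Also $\mathrm{OPT}>0$, because one unfolding has rank at least $n-k>k$.

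Every $\mathcal R\times F$ equals $\mathcal A\times N$ for matrices $N_j$ with at most $\alpha k$ nonzero columns. Write it as $L\bigotimes x_p+\bigotimes y_p$, where $x_p$ and $y_p$ are the images of $b_p$ and $e_p$. Suppose that error at most a fixed $\kappa$ is attainable along a sequence $L\to\infty$. Then
$$\Big\|L\bigotimes x_p+\bigotimes y_p-L\bigotimes b_p\Big\|\le\kappa+1. \tag{18}$$
For $q\in\{1,2\}$, the matrix $y_q$ has rank at most one. So it is zero, or its line makes an angle of at least $\pi/4$ with $b_q$.

Given a group $p$, choose $q\in\{1,2\}$ different from $p$. In (18), project onto $y_q^\perp$ in group $q$ and onto $x_p^\perp$ in group $p$. Only the last term survives, and we get $\operatorname{dist}(b_p,\operatorname{span}x_p)\le\sqrt2(\kappa+1)/L$.

Next let $Q$ project onto $x_1^\perp$ in group 1 and onto $b_2^\perp$ in group 2. Only the middle term of (18) survives, and
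$$\kappa+1\ge\Big\|Q\bigotimes y_p\Big\|\ge\big(\tfrac12-o(1)\big)\prod_p\|y_p\|. \tag{19}$$
So $\bigotimes y_p$ is bounded, and $\bigotimes x_p\to\bigotimes b_p$. After rescaling the groups by scalars with product one, $x_p\to b_p$ for every $p$. For $q\in\{1,2\}$, the matrix $y_q(\sqrt2x_q)^{-1}$ is similar to $\operatorname{diag}(1,0)$. Therefore $\liminf\|y_q\|\ge1$.

*Part (a).* Lemma 3 and (19) give $\kappa+1\ge\frac12\omega^{3m/2}\ge\frac12\omega^{(d-6)/2}$. Hence the value $\kappa=\frac13\omega^{(d-6)/2}-1$ is unattainable for large $L$.

*Part (b).* Let $P=UU^T$ act in the long mode, and split the error into its $I-P$ and $P$ parts. The approximation has rank at most $\alpha k$ in that mode. By Lemma 3(ii) and interlacing, the $I-P$ part has squared norm at least
$$(1-1/\nu)\big(1-(\alpha+1)/\nu\big).$$
Applying $Q$ to the $P$ part removes both terms that contain $L$. By Lemma 3, what remains has norm at least $\frac12\sqrt\omega-\sqrt{2/\nu}-o(1)$.

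These two bounds give a lower bound on $\kappa^2$ that tends to $1+\omega/4$ as $\nu\to\infty$. Choose $\omega>4/(5(\alpha-1))$ and then $\nu$ large. The value $\kappa^2=1+1/(5(\alpha-1))$ is then unattainable for large $L$.

*Part (c).* We extend the matrix example of Deshpande and Vempala [9]. Let $\mathcal J$ be the all-ones tensor of side $n$. Let $\mathcal H$ be the indicator of the index tuples whose sum is $0$ modulo $n$. Take $\mathcal A$ to be the direct sum of $k$ copies of $\mathcal J+\mathcal H$. Then $0<\mathrm{OPT}^2\le kn^{d-1}$, and the projection $\Pi$ onto the spans of the selected fibers splits over the blocks.

Within a block every fiber is $\mathbf 1+e_j$, with $e_j$ a coordinate vector. Suppose that $q_i\ge1$ distinct such vectors are selected in mode $i$, and let $w_i$ be their average. The projection of $\mathbf 1$ onto their span is $(1+O(1/n))w_i$, with squared norm $n-1/q_i+O(1/n)$. Consequently
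$$\|\mathcal J-\Pi\mathcal J\|^2=n^{d-1}\sum_i1/q_i+O(n^{d-2}),\qquad \langle\mathcal J-\Pi\mathcal J,\mathcal H\rangle=O(n^{d-2}).$$
The second estimate holds because $\bigotimes w_i-\mathcal J$ is bounded and is nonzero on only $O(n^{d-2})$ points of the support of $\mathcal H$. Since $H_{[1]}H_{[1]}^T=n^{d-2}I$, we also have $\|\mathcal H-\Pi\mathcal H\|^2\ge n^{d-2}(n-q_1)$.

The squared error in the block is thus at least $n^{d-1}(1+\sum_i1/q_i-O(1/n))$. If some $q_i=0$, it is at least $n^d$, which is already enough for large $n$. Otherwise, Cauchy–Schwarz shows that $1/q_i$ sums over the blocks to at least $k^2/c_i$. Taking $n$ large completes the proof. ◇

### 4.3 Connections with Earlier Tensor Decompositions

One line of work keeps the form of [10], with fibers as factors and a computed core. Saibaba [15] obtains the fibers from interpolatory matrix decompositions. Applying the theorem of Guruswami and Sinop [13] in each mode gives squared error $(1+\epsilon)\sum_i\tau_i$ with $O(k_i/\epsilon)$ fibers. Cortinovis and Kressner [7] choose exactly $k_i$ fibers and obtain $(d+\sum_ik_i)\mathrm{OPT}^2$.

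Song, Woodruff, and Zhong [16] treat tensors of constant order. They convert a given sum of $k$ rank-one tensors into a decomposition on $O(k/\epsilon)$ fibers per mode, losing a factor $1+\epsilon$. Their core is not a subtensor. The use of a reference tensor, and the first half of Section 3.1, follow their approach.

A second line of work uses a subtensor as the core. Our free and cross variants have the sampling patterns called *Fiber CUR* and *Chidori CUR* by Cai, Hamm, Huang, and Needell [4]; see also Caiafa and Cichocki [5]. The classical cross formula is the case $W_j=I$, $G_i=(R_{[i]}R_{[i]}^T)^+$ of (3). The perturbation bounds in [4], and the recent bounds of Che, Wei, and Wu [6], involve norms of pseudoinverses of submatrices.

Zhang, Fornace, and Lindsey [18] study a subtensor core with unrestricted factors. Their bounds can be independent of the $n_i$, but they grow exponentially with $d$. To our knowledge, the independence of $d$ in the subtensor size, the cross bounds of Theorem 1, and the threshold of Theorem 2(a) are new.

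## 5 Conclusion

The number of modes affects the two parts of (2) differently. The number of fibers must grow linearly with $d$. The side of the core need not grow with $d$ at all, provided it is at least twice the target rank.

Three questions remain open: whether the cross variant attains $1+\epsilon$ with side $O(k/\epsilon)$, whether it can do so using only $O(dk/\epsilon)$ of the fibers in each mode, and whether the logarithm in Corollary 1 can be removed in polynomial time.
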